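\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ph}{\hat{\mathbb{P}}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\DeclareMathOperator{\sd}{sd}

\title{Federated $Q$-Learning with Reference-Advantage Decomposition:\\
A Short Proof of the Almost Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits FedQ-Advantage, the model-free algorithm of Zheng, Zhang and
Xue in which several agents and a central server jointly learn a tabular episodic
Markov decision process. Its regret is almost optimal, but the known proof is long
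and requires the concentration of a sum that is not a martingale. We give a short,
self-contained proof for the same algorithm and parameters. It applies one
deterministic recursion twice along the observed trajectories: first to clipped
value errors, which shows that the reference function is accurate, and then to
suboptimality gaps, which bounds the regret. The non-martingale sum never arises,
and all concentration comes from one elementary lemma. The resulting bound has two
terms and implies the original one, including its logarithmic factors, lower-order
terms and failure probability.
\end{abstract}

\section{Introduction}

In federated reinforcement learning (FRL), $M$ agents explore independent copies of
an unknown environment, and a central server pools summaries of what they observe.
The aim is to learn as well as a single agent holding all the data while
communicating rarely. We study this problem for episodic Markov decision processes
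(MDPs) with $S$ states, $A$ actions and $H$ steps per episode.

\subsection{Analyses of federated $Q$-learning: prior works and limitations}

If the agents take $T$ steps each on average, the worst-case regret is
$\Omega(\sqrt{MSAH^2T})$ for large $T$ \citep{jin,domingues}. For $M=1$, the
model-free algorithm UCB-Advantage \citep{ucbadv} attains this rate up to
logarithms. It splits the value function into a reference, estimated from all
samples, and a small advantage, estimated from recent ones. For general $M$,
\citet{fedq} obtained logarithmic communication with an extra factor $\sqrt H$ in
the regret, and \citet{source} removed that factor with FedQ-Advantage.

The regret proof of \citet{source} extends that of \citet{ucbadv} and rests on
fifteen concentration events. Three parts account for most of its length. The
accuracy of the reference is derived from an inequality for arbitrary weight
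sequences, which requires tracking two norms of the weights and a rearrangement
argument. Empirical and true variances of changing functions are compared in both
directions. Finally, a second recursion, on $V^k-V^{\pi^k}$, produces a sum of noise
terms whose weights depend on the future, and this sum is approximated stage by
stage by a martingale. The later algorithm of \citet{lowcost} has a smaller burn-in
cost, but its analysis also approximates non-martingale sums and adds surrogate
reference functions. This leads us to ask:
\begin{center}
\emph{Can the full regret guarantee of FedQ-Advantage be proved without this machinery?}
\end{center}

\subsection{Summary of our contributions}

We show that it can. Table~\ref{tab:comp} compares the two proofs.
\begin{itemize}
\item \textbf{Proof design.}
(1) \emph{One recursion, used twice.} We propagate only nonnegative errors at
observed states. Their weights need only an upper bound, so it does not matter that
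the weights depend on the future. The resulting Lemma~\ref{lem:prop} yields both the
accuracy of the reference and the regret bound.

(2) \emph{One concentration lemma.} Lemma~\ref{lem:conc} bounds deviations directly
by the sample variance that the algorithm computes. Optimism follows at once, and
the bonus is bounded by the triangle inequality.

\item \textbf{Performance guarantees.} Theorem~\ref{thm:regret} implies the main
result of \citet[Theorem~4.1]{source} and the explicit bound in their Appendix~E.
The only outside result used is the Azuma--Hoeffding inequality. For completeness we
also prove the communication bound, there following the original argument.

\item \textbf{Technical novelty.} The tools have precedents: summing suboptimality
gaps \citep{simchowitz,yang,gapadv}, clipping \citep{simchowitz,clipped}, and an
exponential supermartingale \citep{fan,howard}. Our contribution is to combine them
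so that the three long parts above are no longer needed. Appendix~\ref{app:related}
gives detailed credit.
\end{itemize}

\begin{table}[t]
\centering
\caption{Comparison of the two regret proofs for FedQ-Advantage.}
\label{tab:comp}
\smallskip
\small
\begin{tabular}{lll}
\toprule
 & \citet{source} & This paper\\
\midrule
Optimism & Freedman's inequality, variance comparison & Lemma~\ref{lem:conc}\\
Accuracy of the reference & recursion over arbitrary weights & Lemma~\ref{lem:prop}\\
Regret decomposition & separate recursion on $V^k-V^{\pi^k}$ & Lemma~\ref{lem:prop}\\
Non-martingale sum & stage-wise approximation & does not arise\\
Explicit regret bound & fifteen terms & two terms\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:background} fixes the model, Section~\ref{sec:alg} recalls the
algorithm and explains the proof, Section~\ref{sec:results} states the guarantees,
and Section~\ref{sec:conclusion} concludes. The complete proofs are in
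Appendices~\ref{app:basic}--\ref{app:comm}.

\section{Background and problem formulation}\label{sec:background}

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The relation $\lesssim$ hides
only an absolute constant.

\textbf{Tabular episodic MDP.} An episode starts at a state $s_1$ chosen by an
adversary. Taking action $a$ in state $s$ at step $h\in[H]$ is called a visit to the
\emph{triple} $x=(s,a,h)$. It yields a known reward $r(x)\in[0,1]$ and a next state
drawn from an unknown distribution $\Pb_x$. We write $\Pb_xf$ for the mean of a
function $f$ under $\Pb_x$.

\textbf{Policies and value functions.} Let $V_h^\pi(s)$ be the expected reward that
a policy $\pi$ collects from state $s$ at step $h$ onward, and let
$V_h^\star=\max_\pi V_h^\pi\in[0,H]$. With $V^\star_{H+1}=0$, the Bellman optimality
equation reads
\begin{equation}\label{eq:bellman}
Q^\star(x)=r(x)+\Pb_xV^\star_{h+1},\qquad V_h^\star(s)=\max_aQ^\star(s,a,h).
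\end{equation}
The suboptimality gap and the variance of $x=(s,a,h)$ are
\[
\Delta(x)=V_h^\star(s)-Q^\star(x)\in[0,H],\qquad
\sigma_x^2=\Pb_x(V^\star_{h+1})^2-(\Pb_xV^\star_{h+1})^2\in[0,H^2].
\]

\subsection{The federated RL framework}

Each of the $M$ agents runs whole episodes in its own copy of the MDP. Learning
proceeds in rounds, and the agents exchange statistics with the server between
rounds. We number the episodes of all agents $u=1,\dots,U$ in the order in which they
start. Episode $u$ uses the policy $\pi^u$ and has states $s_h^u$ and triples
$x_h^u$. The total number of steps is $\hat T=HU=MT$, and
\[
\Reg(T)=\sum_{u=1}^U\big(V_1^\star-V_1^{\pi^u}\big)(s_1^u).
\]
Let $\Fc_h^u$ record episodes $1,\dots,u-1$ in full, whether episode $u$ takes place,
its agent, round and policy, and $s_1^u,\dots,s_h^u$. Given $\Fc_h^u$, the state
$s_{h+1}^u$ has law $\Pb_{x_h^u}$. This is the chronological martingale structure
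used by \citet{source}. We assume nothing else about the initial states or the speeds
of the agents.

\section{Algorithm design}\label{sec:alg}

This section restates FedQ-Advantage \citep{source} in the notation of our proof. Its
inputs are a step budget $T_0\in\mathbb N_+$, a threshold $N_0$, a Boolean $u_{syn}$,
and $\iota=\log(2/p)$ with $p\in(0,1)$.

\subsection{Basic structure: rounds and stages}

Rounds are indexed by $k\in[K]$. A new round starts as long as fewer than $T_0$ steps
have been taken in total. Each triple $x$ groups consecutive rounds into its own
\emph{stages}. At the start of round $k$, let $N^k(x)$, $n^k(x)$ and $\tilde n^k(x)$
count the visits to $x$, by all agents, in all completed stages, in the last completed
stage, and in the current stage. During the first stage, $N^k(x)=n^k(x)=0$.

The server keeps estimates $Q^k(x)$ and $V_h^k(s)=\max_aQ^k(s,a,h)$, and a reference
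function $R_h^k(s)$. All three start at $H$, except that $V_{H+1}^k=R_{H+1}^k=0$. An
episode superscript $u$ or $v$ refers to the round containing that episode. For a set
$W$ of episodes that visit $x=(s,a,h)$ and a family $f=(f^v_{h+1})$, such as $V$, $R$
or $R-V$, define the sample mean and standard deviation
\[
\Ph_Wf=\frac1{|W|}\sum_{v\in W}f_{h+1}^v(s_{h+1}^v),\qquad
\sd_Wf=\big(\Ph_Wf^2-(\Ph_Wf)^2\big)^{1/2}.
\]

\subsection{Algorithm details}

Round $k$ has five steps.

\textbf{Step 1. Exploration.} All agents follow one deterministic policy that is greedy
for $Q^k$.

\textbf{Step 2. Termination.} With $n=n^k(x)$ and $\tilde n=\tilde n^k(x)$, set
\begin{equation}\label{eq:cap}
c^k(x)=\begin{cases}
\lfloor n/(MH)\rfloor, & \text{if } n>0\text{ and }\tilde n>(1-1/H)n,\\
\max\{1,\lceil (n-\tilde n)/M\rceil\}, & \text{otherwise.}
\end{cases}
\end{equation}
An agent stops after the episode in which its own number of visits to some $x$ in this
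round reaches $c^k(x)$. If $u_{syn}=\mathrm{TRUE}$, the others then start no further
episode. If $u_{syn}=\mathrm{FALSE}$, each continues until it reaches a cap itself.

\textbf{Step 3. Stage renewal.} The agents report visit counts and the sums needed for
the sample moments below. The current stage of $x$ is completed if it now has at least
$MH$ visits (for the first stage) or at least $(1+1/H)n^k(x)$ visits (for a later stage).

\textbf{Step 4. Value update.} Suppose a stage of $x$ has just been completed. Let $J$
be the set of episodes that visited $x$ in this stage, and $I$ the set of all episodes
that have visited $x$. Put $n=|J|$ and $N=|I|$. Then
$Q^{k+1}(x)=\min\{Q^{(1)},Q^{(2)},Q^k(x)\}$, where
\[
Q^{(1)}=r(x)+\Ph_JV+b^{(1)},\qquad Q^{(2)}=r(x)+\Ph_IR-\Ph_J(R-V)+b^{(2)}.
\]
The bonuses are $b^{(1)}=H\sqrt{2\iota/n}$ and\footnote{The pseudocode of
\citet{source} omits $\iota$ from the first two terms of $b^{(2)}$. We treat this as a
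misprint: the proofs of their Lemmas~E.1 and~E.7 use the factor, as does the algorithm
of \citet{ucbadv}.}
\[
b^{(2)}=2\sd_I(R)\sqrt{\frac\iota N}+2\sd_J(R-V)\sqrt{\frac\iota n}
+10H\Big[\Big(\frac\iota N\Big)^{3/4}+\Big(\frac\iota n\Big)^{3/4}
+\frac\iota N+\frac\iota n\Big].
\]
For all other triples, $Q^{k+1}(x)=Q^k(x)$.

\textbf{Step 5. Reference update.} When $\sum_aN^{k+1}(s,a,h)\ge N_0$ holds for the first
time, the pair $(s,h)$ becomes \emph{settled}. Its reference value is set to
$R_h^{k+1}(s)=V_h^{k+1}(s)$, and it changes at no other time.

\medskip
By construction, $Q^k$, $V^k$ and $R^k$ are nonincreasing in $k$, and $V^k\le R^k\le H$.

\subsection{Intuition behind the proof}

\textbf{Errors at observed states.} Let $\delta_h^u=(V_h^u-V_h^\star)(s_h^u)$. Since the
policy is greedy,
\begin{equation}\label{eq:greedy}
\delta_h^u+\Delta(x_h^u)=Q^u(x_h^u)-Q^\star(x_h^u).
\end{equation}
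Either update bounds the right side by the average of $\delta_{h+1}^v$ over the previous
stage, plus a local error. Stages grow by a factor of at most $1+2/H$, so summing over
episodes inflates the $\delta$'s by at most $(1+2/H)^H<8$. The gaps stay on the left
side, where they add up to the regret.

\textbf{The roles of the two updates.} With $Q^{(1)}$, the local error at the $j$-th visit
has order $\sqrt{H^3\iota/j}$. If we forgive an error of $\beta/H$ per step, what remains
has a total independent of $T$. Hence $V$ is $2\beta$-accurate at a state that has been
visited $N_0$ times. Given this accuracy, the main local error of $Q^{(2)}$ is only
$(\sigma_x+(1+\beta)\sqrt H)\sqrt{\iota/j}$, which sums to the desired rate.

\section{Performance guarantees}\label{sec:results}

We begin with the regret.

\begin{theorem}[Regret of FedQ-Advantage]\label{thm:regret}
Let $\beta\in(0,H]$ and $T_1=(2+2/H)T_0+MSAH(H+1)$, and suppose that
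\begin{equation}\label{eq:N0}
N_0\ge 320\,\frac{SAH^5\iota}{\beta^2}+16\,\frac{MSAH^3}{\beta}.
\end{equation}
For either value of $u_{syn}$, with probability at least $1-16SAT_1^4p$,
\begin{equation}\label{eq:main}
\Reg(T)\lesssim(1+\beta)\sqrt{MSAH^2T\iota}+SH^2N_0\log(2MT).
\end{equation}
\end{theorem}

\citet{source} take $N_0$ to be the right side of \eqref{eq:N0} with $5184$ in place of
$320$. For this choice, \eqref{eq:main} gives
\[
\Reg(T)\le\tilde O\Big((1+\beta)\sqrt{MSAH^2T}+S^2AH^7/\beta^2+MS^2AH^5/\beta\Big),
\]
where $\tilde O$ hides logarithms of $T_0,M,H,S,A$ and $1/p$. Their failure probability
exceeds $4SAT_1^5p$, which is at least ours because $T_1\ge4$. Their Theorem~4.1 therefore
follows.

So does their explicit bound. The regret is zero if $A=1$, and otherwise
$\log(2MT)\le\log T+\log(MSAH^2)$, so both terms of \eqref{eq:main} are covered by terms of
that bound. Its remaining terms, such as $H\sqrt{MT\iota}\log T$, can be dropped.

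Next, we turn to communication. Let $f_M=M$ if $u_{syn}=\mathrm{TRUE}$ and $f_M=1$ otherwise.

\begin{theorem}[Communication rounds of FedQ-Advantage]\label{thm:comm}
Every run satisfies
\[
K\le f_MSAH^2\Big[1+\tfrac32(\log H+7)\log\Big(1+\frac{T}{SAH^3}\Big)\Big].
\]
\end{theorem}

Since $\frac32(\log H+7)\le4(\log H+3)$, this gives Theorem~4.2 of \citet{source}. A round
transmits $O(MHS)$ scalars, so the communication cost is logarithmic in $T$.

\section{Conclusion}\label{sec:conclusion}

The almost optimal regret of FedQ-Advantage follows from one deterministic recursion and one
concentration lemma. The federated protocol enters the regret proof only through the counting
facts of Lemma~\ref{lem:stage}. In particular, the random stage lengths created by
event-triggered communication need no probabilistic treatment beyond a union bound.

\newpage
\appendix

\noindent\textbf{Organization of the appendix.} Appendix~\ref{app:notation} lists the notation
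of the proofs, and Appendix~\ref{app:related} discusses related works. Appendix~\ref{app:basic}
proves three basic lemmas. Appendices~\ref{app:regret} and~\ref{app:comm} prove the two theorems.

\section{Notation table}\label{app:notation}

Below, $x=(s,a,h)$ and $W$ is a set of episodes that visit $x$.
\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lp{12cm}}
\toprule
Symbol & Definition\\
\midrule
$y_t$, $Y_x$ & the number of visits to $x$ in its stage $t$, and in the whole run\\
$J_h^u$ & the episodes that visited $x_h^u$ in the stage preceding that of episode $u$
(empty in the first stage)\\
$\delta_h^u$ & $(V_h^u-V_h^\star)(s_h^u)$, so that $\delta_{H+1}^u=0$\\
$\lambda_h^k(s)$ & $1$ if $(s,h)$ is unsettled at the start of round $k$, and $0$ otherwise;
$\lambda_{H+1}^k=0$\\
$\Lambda_x$ & $\sum_{u:\,x_h^u=x}\lambda_{h+1}^u(s_{h+1}^u)$, the number of transitions from $x$
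to an unsettled state\\
$\Pb_Wf$ & $|W|^{-1}\sum_{v\in W}\Pb_xf_{h+1}^v$\\
$D_Wf$ & the sampling error $\Ph_Wf-\Pb_Wf$\\
$\|f\|_W$ & $(\Ph_Wf^2)^{1/2}$; note that $\sd_Wf\le\|f-c\|_W$ for every constant $c$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related works}\label{app:related}

\textbf{Reference-advantage decomposition.} The closest proofs are those of \citet{ucbadv} and
\citet{source}. From them we keep the stage counting, the induction for optimism, the indicator
$\lambda$, and the total variance computation, which goes back to \citet{azar}. Their weighted-sum
argument, which we avoid, comes from \citet{dong}. \citet{li}, \citet{zhou} and \citet{lowcost}
modify the algorithm to obtain smaller burn-in costs or variance-dependent bounds. We do not
address those refinements.

\textbf{Gap-dependent analysis and clipping.} Paying a factor $1+O(1/H)$ per step is due to
\citet{jin}. Expected regret is written as a sum of gaps by \citet{simchowitz} and \citet{yang}.
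Weighted sums of $Q^k-Q^\star$ are bounded by \citet{yang}, \citet{gapadv}, \citet{gapfed} and
\citet{finegrained} to obtain gap-dependent results. Among these, \citet{gapadv} treat the
reference-advantage update, using surrogate references. Lemma~\ref{lem:prop} is an unweighted
recursion of this type that collects the gaps of all steps at once. The clipping in
Lemma~\ref{lem:ref} is a variant of that of \citet{simchowitz} and \citet{clipped}.

\textbf{Empirical Bernstein inequalities.} \citet{maurer} treat independent samples. The
supermartingale in Lemma~\ref{lem:conc} is a simple form of those of \citet{fan} and
\citet{howard}, and its scalar inequality appears in \citet{prod}. We add a union bound over
constant centers to reach the ordinary sample variance. Comparing standard deviations by the
triangle inequality is familiar from \citet{zanette}.

\section{Basic facts and concentration inequalities}\label{app:basic}

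Since $\beta\le H$, condition \eqref{eq:N0} implies
\begin{equation}\label{eq:N0simple}
N_0\ge SAH^3\iota+2MSAH^2.
\end{equation}
The first two lemmas hold on every run.

\begin{lemma}[Counting visits]\label{lem:stage}
For every triple $x$:
\begin{itemize}
\item[(a)] $y_1\le M(H+1)$ and $y_{t+1}\le(1+2/H)y_t$ for all $t$.
\item[(b)] If the $j$-th visit to $x$ occurs in round $k$, after the first stage, then
$N^k(x)\ge j/4$ and $n^k(x)\ge j/(5H)$.
\end{itemize}
In addition:
\begin{itemize}
\item[(c)] $\hat T\le T_1$ and, under \eqref{eq:N0}, $\sum_x\Lambda_x\le5SHN_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $N,n,\tilde n$ for the counts of $x$ at the start of round $k$. This round adds at most
$Mc^k(x)$ visits to $x$.

(a) In the first stage, $\tilde n<MH$ and $c^k(x)=1$. In a later stage, $n\ge MH$ and
$\tilde n<(1+1/H)n$. After the round, that stage has at most $\tilde n+n/H$ visits in the first
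case of \eqref{eq:cap}, and at most $n+M$ in the second. Both numbers are at most $(1+2/H)n$.

(b) Completed stages grow by a factor of at least $1+1/H$, so
$n\le N\le n\sum_{i\ge0}(1+1/H)^{-i}=(H+1)n$. By (a), $j\le N+3n\le\min\{4N,5Hn\}$.

(c) By (a), $x$ has at most $(2+2/H)N^k(x)+M(H+1)$ visits by the end of round $k$. Take $k=K$ and
sum over $x$. Since $\sum_xN^K(x)<T_0$, this gives $\hat T\le T_1$. Next take the last round $k$
with $\lambda_h^k(s)=1$ and sum over actions. The pair $(s,h)$ is thus visited at most
$4N_0+MA(H+1)\le5N_0$ times while unsettled. Summing over $(s,h)$ bounds $\sum_x\Lambda_x$.
\end{proof}

\begin{lemma}[Propagation of errors]\label{lem:prop}
Let $d_h^u,g_h^u,w_h^u\ge0$ satisfy $d_{H+1}^u=0$ and
\[
d_h^u+g_h^u\le\frac1{|J_h^u|}\sum_{v\in J_h^u}d_{h+1}^v+w_h^u
\qquad(u\in[U],\ h\in[H]),
\]
where an empty average is $0$. Then $\sum_{u,h}g_h^u$ and $\max_h\sum_ud_h^u$ are both at most
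$8\sum_{u,h}w_h^u$.
\end{lemma}

\begin{proof}
Fix $h$ and sum over $u$. A visit $v$ in stage $t$ of its triple appears in $y_{t+1}$ averages,
each time with weight $1/y_t$. Since $d\ge0$, Lemma~\ref{lem:stage}(a) gives
\[
\sum_u(d_h^u+g_h^u)\le(1+2/H)\sum_ud_{h+1}^u+\sum_uw_h^u.
\]
Hence $Z_h=\sum_u\big(d_h^u+\sum_{i=h}^Hg_i^u\big)$ satisfies
$Z_h\le(1+2/H)Z_{h+1}+\sum_uw_h^u$ and $Z_{H+1}=0$. Iterate, using $(1+2/H)^H\le e^2<8$.
\end{proof}

Next, we provide the concentration lemma. The conditional means in it may be random and may vary
with $i$.

\begin{lemma}[Concentration]\label{lem:conc}
Let $X_1,\dots,X_n\in[0,B]$ be adapted to a filtration $(\Gc_i)$. Write
$\bar X=\frac1n\sum_iX_i$, $\bar\mu=\frac1n\sum_i\Eb[X_i\mid\Gc_{i-1}]$ and
$\hat\sigma^2=\frac1n\sum_i(X_i-\bar X)^2$. With probability at least $1-2n^2p$,
\begin{equation}\label{eq:conc}
|\bar X-\bar\mu|\le\min\Big\{B\sqrt{2\iota/n},\ \ 2\hat\sigma\sqrt{\iota/n}+3B\iota/n\Big\}.
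\end{equation}
Moreover, \eqref{eq:conc} implies
\begin{equation}\label{eq:mult}
\bar X\le2\bar\mu+10B\iota/n,\qquad\bar\mu\le2\bar X+10B\iota/n.
\end{equation}
\end{lemma}

\begin{proof}
Scale so that $B=1$, and put $\mu_i=\Eb[X_i\mid\Gc_{i-1}]$. The Azuma--Hoeffding inequality states
that a sum of $n$ martingale differences bounded by $1$ exceeds $\epsilon$ in absolute value with
probability at most $2e^{-\epsilon^2/(2n)}$. So the first bound in \eqref{eq:conc} fails with
probability at most $p$.

For $z\ge-1/2$ we have $e^{z-z^2}\le1+z$, because $\log(1+z)-z+z^2$ has derivative
$z(1+2z)/(1+z)$. Thus, for fixed $c\in[0,1]$ and $|\theta|\le1/2$,
\[
\Eb\big[e^{\theta(X_i-c)-\theta^2(X_i-c)^2}\bigm|\Gc_{i-1}\big]
\le1+\theta(\mu_i-c)\le e^{\theta(\mu_i-c)}.
\]
It follows that $\exp\big(\theta n(\bar X-\bar\mu)-\theta^2\sum_i(X_i-c)^2\big)$ has mean at most
$1$, so it exceeds $e^\iota$ with probability at most $p/2$. Take a union bound over
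$c\in\{1/n,2/n,\dots,1\}$ and $\theta=\pm1/q$ with $q\in\{2,\dots,n+1\}$. Except with probability
$n^2p$, all these $c$ and $q$ satisfy
\[
n|\bar X-\bar\mu|\le\frac{n\hat\sigma^2+n(\bar X-c)^2}{q}+q\iota.
\]
Choose $c$ within $1/n$ of $\bar X$, and $q=\lfloor\hat\sigma\sqrt{n/\iota}\rfloor+2$. Since
$\hat\sigma^2\le1/4$ and $\iota>1/2$, we have $q\le n+1$ and $n(\bar X-c)^2/q\le\iota$. The right
side is then at most $2\hat\sigma\sqrt{n\iota}+3\iota$, which proves \eqref{eq:conc}.

Finally, $\hat\sigma^2\le\bar X$ gives $2\hat\sigma\sqrt{\iota/n}\le\bar X/2+2\iota/n$. Hence
$|\bar X-\bar\mu|\le\bar X/2+5\iota/n$, and \eqref{eq:mult} follows.
\end{proof}

\textbf{The good event.} For each triple $x=(s,a,h)$, let $v_1<v_2<\cdots$ be the episodes that
visit it. Consider the six sequences $X_i=f_{h+1}^{v_i}(s_{h+1}^{v_i})$ with
\[
f\in\big\{V^\star,\ \ R,\ \ R-V,\ \ V-V^\star,\ \ H\lambda,\ \
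(V^\star-\Pb_xV^\star_{h+1})^2/H\big\}.
\]
We truncate each $f$ to $[0,H]$, so that $B=H$; Lemma~\ref{lem:opt} will show that this changes
nothing on the good event. Each $v_i$ is a stopping time of $(\Fc_h^u)_u$, and given
$\Gc_{i-1}=\Fc_h^{v_i}$ the mean of $X_i$ is $\Pb_xf_{h+1}^{v_i}$. Consider also two sequences
indexed by episodes, with $\Gc_{u-1}=\Fc_1^u$:
\begin{equation}\label{eq:episodic}
\sum_h\Delta(x_h^u)\in[0,H^2],\qquad\sum_h\sigma^2_{x_h^u}\in[0,H^3].
\end{equation}
Terms for visits or episodes that never occur are set to $0$.

Let $L=\lfloor T_1/H\rfloor$, so that $U\le L$ by Lemma~\ref{lem:stage}(c). Let $\Ec$ be the event
that \eqref{eq:conc} holds for each of these $6SAH+2$ sequences on every interval of indices in
$[L]$. By a union bound, $\Ec$ fails with probability at most
\[
8SAH\cdot L^2\cdot2L^2p\le16SAT_1^4p.
\]
The random sets $I$ and $J$ of Step~4 consist of consecutive visits, so $\Ec$ covers them.

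\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

We work on $\Ec$ throughout. The first lemma establishes optimism.

\begin{lemma}[Optimism]\label{lem:opt}
For all $k$ we have $Q^k\ge Q^\star$, and hence $0\le V^\star\le V^k\le R^k\le H$. Every update
satisfies
\begin{align}
Q^{(1)}-Q^\star(x)&\le\Ph_J(V-V^\star)+2b^{(1)},\label{eq:up1}\\
Q^{(2)}-Q^\star(x)&\le\Pb_J(V-V^\star)+(\Pb_IR-\Pb_JR)+2b^{(2)}.\label{eq:up2}
\end{align}
\end{lemma}

\begin{proof}
We have $Q^1=H\ge Q^\star$. Suppose the first claim holds in rounds $1,\dots,k$, so that no
truncation occurs in these rounds. By \eqref{eq:bellman}, an update at the end of round $k$
satisfies
\begin{align*}
Q^{(1)}-Q^\star(x)&=\Ph_J(V-V^\star)+\big[b^{(1)}+D_JV^\star\big],\\
Q^{(2)}-Q^\star(x)&=\Pb_J(V-V^\star)+(\Pb_IR-\Pb_JR)+\big[b^{(2)}+D_IR-D_J(R-V)\big].
\end{align*}
By \eqref{eq:conc}, the two brackets lie in $[0,2b^{(1)}]$ and $[0,2b^{(2)}]$, which gives
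\eqref{eq:up1} and \eqref{eq:up2}. Also $\Pb_IR\ge\Pb_JR$, because $R$ is nonincreasing and $J$ is a
final segment of $I$. All terms on the right are therefore nonnegative, so $Q^{k+1}\ge Q^\star$.
\end{proof}

Consider a visit $(u,h)$ after the first stage of $x=x_h^u$, and the most recent update of $x$. Then
$J=J_h^u$, and $\Ph_J(V-V^\star)$ is the average of $\delta_{h+1}^v$ over $v\in J_h^u$. By
\eqref{eq:greedy}, the right sides of \eqref{eq:up1} and \eqref{eq:up2} both bound
$\delta_h^u+\Delta(x_h^u)$. For a visit in a first stage we use $\delta_h^u+\Delta(x_h^u)\le H$
instead. By Lemma~\ref{lem:stage}(a), there are at most $2MSAH^2$ such visits.

Our first use of Lemma~\ref{lem:prop} shows that settled reference values are accurate.

\begin{lemma}[Accuracy of the reference]\label{lem:ref}
For all $k$ and $h$, we have $R_h^k-V_h^\star\le2\beta+H\lambda_h^k$.
\end{lemma}

\begin{proof}
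Put $\eta=\beta/H$, $\kappa=40H^3\iota$ and $d_h^u=\big(\delta_h^u-(H+1-h)\eta\big)_+$. If $(u,h)$
is the $j$-th visit to its triple and lies after the first stage, then $2b^{(1)}\le\sqrt{\kappa/j}$
by Lemma~\ref{lem:stage}(b). Subtracting $(H+1-h)\eta$ from the bound \eqref{eq:up1} on
$\delta_h^u$ gives
\[
d_h^u\le\frac1{|J_h^u|}\sum_{v\in J_h^u}d_{h+1}^v+\big(\sqrt{\kappa/j}-\eta\big)_+.
\]
The last terms are summable:
\[
\sum_{j\ge1}\big(\sqrt{\kappa/j}-\eta\big)_+
\le\int_0^{\kappa/\eta^2}\big(\sqrt{\kappa/z}-\eta\big)\,dz=\frac\kappa\eta.
\]
Apply Lemma~\ref{lem:prop} with $g=0$, and with $w=H$ in first stages. By \eqref{eq:N0}, for every
$h$,
\[
\sum_u(\delta_h^u-\beta)_+\le\sum_ud_h^u\le8\big(SAH\kappa/\eta+2MSAH^3\big)\le\beta N_0.
\]
Suppose $(s,h)$ is settled at the value $V_h^\star(s)+\epsilon$. It had been visited at least $N_0$
times before, and $\delta_h^u\ge\epsilon$ at each of these visits because $V$ is nonincreasing. Hence
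$N_0(\epsilon-\beta)\le\beta N_0$, that is, $\epsilon\le2\beta$. For unsettled pairs and for $h=H+1$
the claim is immediate.
\end{proof}

Next, we bound the local error of the reference-advantage update.

\begin{lemma}[Local error]\label{lem:local}
Let $(u,h)$ be the $j$-th visit to $x$, after the first stage. Then
\[
\delta_h^u+\Delta(x)-\frac1{|J_h^u|}\sum_{v\in J_h^u}\delta_{h+1}^v
\ \lesssim\ \big(\sigma_x+(1+\beta)\sqrt H\big)\sqrt{\frac\iota j}+\frac{H\Lambda_x+H^3\iota}{j}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:up2}, the left side is at most
\begin{equation}\label{eq:three}
|D_J(V-V^\star)|+2b^{(2)}+(\Pb_IR-\Pb_JR).
\end{equation}
By \eqref{eq:conc} and the definition of $b^{(2)}$, the first two terms are controlled by three
standard deviations. Put $\rho=2\beta+H\sqrt{\Lambda_x/n}$. Lemma~\ref{lem:ref}, the triangle
inequality and $n\le N$ give $\|R-V^\star\|_W\le\rho$ for $W\in\{I,J\}$. Both $R-V$ and $V-V^\star$
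lie between $0$ and $R-V^\star$, so
\[
\sd_J(R-V)\le\rho,\qquad\sd_J(V-V^\star)\le\rho.
\]
By the triangle inequality and \eqref{eq:mult} for the sixth sequence,
\[
\sd_I(R)\le\|V^\star-\Pb_xV_{h+1}^\star\|_I+\rho
\le\big(2\sigma_x^2+10H^2\iota/N\big)^{1/2}+\rho.
\]
For the last term of \eqref{eq:three}, note that $0\le R^v-R^u\le H\lambda^v$ for $v\in I$, since
settled values never change. Using \eqref{eq:mult} for $H\lambda$,
\[
\Pb_IR-\Pb_JR\le\Pb_IR-\Pb_xR_{h+1}^u\le\Pb_I(H\lambda)\le H(2\Lambda_x+10\iota)/N.
\]
Altogether, \eqref{eq:three} is at most an absolute constant times
\[
\sigma_x\sqrt{\frac\iota N}+\beta\sqrt{\frac\iota n}+\frac{H\sqrt{\Lambda_x\iota}+H\iota}{n}
+H\Big(\frac\iota n\Big)^{3/4}+\frac{H\Lambda_x}{N}.
\]
The AM--GM inequality gives $H\sqrt{\Lambda_x\iota}\le\Lambda_x+H^2\iota$ and
$H(\iota/n)^{3/4}\le\sqrt{\iota/n}+H^2\iota/n$. Substituting $N\ge j/4$ and $n\ge j/(5H)$ completes
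the proof.
\end{proof}

The second use of Lemma~\ref{lem:prop} now gives the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Apply Lemma~\ref{lem:prop} with $d_h^u=\delta_h^u$ and $g_h^u=\Delta(x_h^u)$. Take $w=H$ in first
stages, and the bound of Lemma~\ref{lem:local} otherwise. Summing over $j\le Y_x$, and using
$\sum_xY_x=\hat T$, Cauchy--Schwarz and Lemma~\ref{lem:stage}(c), we get
\begin{align}
\sum_{u,h}\Delta(x_h^u)
&\lesssim MSAH^3+\sum_x\big(\sigma_x+(1+\beta)\sqrt H\big)\sqrt{Y_x\iota}
+\sum_x(H\Lambda_x+H^3\iota)\log(2\hat T)\notag\\
&\lesssim\Big(SAH\iota\sum_xY_x\sigma_x^2\Big)^{1/2}+(1+\beta)\sqrt{SAH^2\hat T\iota}
+SH^2N_0\log(2\hat T).\label{eq:gaps}
\end{align}
In the last step, \eqref{eq:N0simple} absorbs $MSAH^3$ and $SAH^4\iota$ into $SH^2N_0$.

It remains to compute the conditional means of the two sequences \eqref{eq:episodic}. Fix an episode,
drop its superscript, and let $\Eb$ denote expectation given $\Fc_1^u$. By \eqref{eq:bellman} and
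telescoping,
\[
\Eb\sum_h\Delta(x_h)=\Eb\sum_h\big[V_h^\star(s_h)-V_{h+1}^\star(s_{h+1})-r(x_h)\big]
=(V_1^\star-V_1^\pi)(s_1).
\]
Shifting the index in the first sum below, and using
$0\le\Pb_{x_h}V_{h+1}^\star\le V_h^\star(s_h)\le H$,
\begin{align*}
\Eb\sum_h\sigma_{x_h}^2
&=\Eb\sum_h\big[V_{h+1}^\star(s_{h+1})^2-(\Pb_{x_h}V_{h+1}^\star)^2\big]
\le\Eb\sum_h\big[V_h^\star(s_h)^2-(\Pb_{x_h}V_{h+1}^\star)^2\big]\\
&\le2H\,\Eb\sum_h\big[V_h^\star(s_h)-\Pb_{x_h}V_{h+1}^\star\big]=2HV_1^\star(s_1)\le2H^2.
\end{align*}
Therefore \eqref{eq:mult}, on the interval $[U]$, gives
\[
\Reg(T)\le2\sum_{u,h}\Delta(x_h^u)+10H^2\iota,\qquad
\sum_xY_x\sigma_x^2=\sum_{u,h}\sigma_{x_h^u}^2\le4H\hat T+10H^3\iota.
\]
Combine these with \eqref{eq:gaps}. The extra terms have order $\sqrt{SA}\,H^2\iota\le N_0$, so
\[
\Reg(T)\lesssim(1+\beta)\sqrt{SAH^2\hat T\iota}+SH^2N_0\log(2\hat T).
\]
Since $\hat T=MT$, this is \eqref{eq:main}.
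\end{proof}

\section{Proof of Theorem~\ref{thm:comm}}\label{app:comm}

\begin{proof}
We follow the counting argument of \citet{source}. Say that an agent makes a \emph{hit} at $x$ in
round $k$ if it visits $x$ exactly $c^k(x)$ times in that round. Every round contains at least
$M/f_M$ hits, and at most $M$ of them are at any one triple.

Consider a stage of $x$ after the first, and let $n\ge MH$ be the size of the preceding stage. Call a
round \emph{early} if it starts with $n-\tilde n\ge n/H$, and \emph{late} otherwise. An early round
with $i$ hits at $x$ multiplies $n-\tilde n$ by at most $1-i/M\le e^{-i/M}$. So at most $M\log H$ hits
precede the last early round. A late round starts with $|\tilde n-n|<n/H$, and each of its hits adds
$\lfloor n/(MH)\rfloor\ge n/(2MH)$ visits. So the late rounds other than the last contain at most $4M$
hits. The stage therefore has at most $M(\log H+6)$ hits at $x$.

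Let $\tau_x$ be the number of completed stages of $x$. The first stage has at most $MH+M\tau_x$ hits,
by Step~3 and Lemma~\ref{lem:stage}(a), and there are at most $\tau_x$ later stages. Hence
\begin{equation}\label{eq:hits}
K\le f_M\Big[SAH^2+(\log H+7)\sum_x\tau_x\Big].
\end{equation}
A completed stage $t$ has at least $MH(1+1/H)^{t-1}$ visits. With $\bar\tau=\sum_x\tau_x/(SAH)$,
Jensen's inequality gives
\[
MT\ge\sum_xMH^2\big[(1+1/H)^{\tau_x}-1\big]\ge MSAH^3\big[(1+1/H)^{\bar\tau}-1\big].
\]
Since $\log(1+1/H)\ge2/(3H)$, we obtain $\bar\tau\le\frac32H\log\big(1+T/(SAH^3)\big)$. Substituting
this into \eqref{eq:hits} proves the theorem.
\end{proof}

\end{document}
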